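# Posterior contraction for sparse precision matrices under Gaussian measurement error, with and without replicates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi, Ghosal and Martin (2021) showed that posterior contraction rates for a structured precision matrix survive Gaussian measurement error of unknown variance. Their theorem requires replicated measurements on every unit and a prior modified to control the smallest eigenvalue. We strengthen it in three ways. First, the replicates can be omitted for a large class of models, including banded models and nondegenerate triangle-free graphical models of arbitrary degree. The error variance need not be small, and the rate is unchanged. Second, with replicates, the prior needs no modification, and we obtain the minimax dependence of the rate on the error variance, the number of replicates and the largest eigenvalue. Third, for general sparse models, we determine the order of the number of units that must be measured twice. The main tool is a trace identity for pairs of positive definite matrices that are approximately inverse to each other.

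**Keywords and phrases:** Gaussian graphical model, identifiability, measurement error, minimax rate, posterior contraction, replicates.

## 1. Introduction

The zeros of the precision matrix $\Omega$ of a $p$-dimensional Gaussian vector encode its conditional independence graph. When this graph has $s$ edges, $\Omega$ can be learned from $n$ observations even though $p^2$ is much larger than $n$. Banerjee and Ghosal [3] obtained the Frobenius-norm posterior contraction rate $\{(p+s)\log p/n\}^{1/2}$ with a spike-and-slab prior. They had earlier studied banded matrices with a G-Wishart prior [2].

In applications, the variables are often recorded with error. We consider the model

$$
Y_{ij}=X_i+Z_{ij},\qquad X_i\overset{\rm iid}{\sim}\mathsf N_p(0,\Omega^{-1}),\qquad Z_{ij}\overset{\rm iid}{\sim}\mathsf N_p(0,\nu I),\tag{1.1}
$$

for $i=1,\dots,n$ and $j=1,\dots,m$, where the $X$'s and $Z$'s are independent and $\nu>0$ is unknown. Methods for an error covariance that is known or separately estimable were developed by Loh and Wainwright [11], Fan et al. [6] and Byrd, Nghiem and McGee [4].

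The closest work to ours is that of Shi, Ghosal and Martin [16]. Their Theorem 3.1 takes $m\ge2$ and the true variance $\nu^\star$ fixed, and writes $\Omega=\Theta+\kappa I$, with exponential prior tails for $\kappa$ and $1/\kappa$. If the prior for $\Theta$ meets the usual conditions for an error-free rate $\epsilon_n$, then the posterior contracts at the rate $\|\Omega^\star\|_2^2\epsilon_n$ for $\Omega$ and $\epsilon_np^{-1/2}$ for $\nu$.

Less is known when the variance is unknown and $m=1$. It is classical that a stationary autoregression can be separated from added white noise [15]. For unequal error variances, Katiyar, Hoffmann and Caramanis [9] recover a tree up to exchanges of leaves with their neighbors, and Zahin et al. [19] recover a general graph up to a coarser equivalence. Anandkumar and Valluvan [1] learn discrete latent-variable models under large girth and correlation decay. Mingelgrin and Wang [14] use partial identification to control false discoveries. The graphical results among these concern the graph, and do not give a rate for $\Omega$ itself.

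We improve Theorem 3.1 of [16] as follows.

1. **No replicates.** The rates $\epsilon_n$ and $\epsilon_np^{-1/2}$ hold with $m=1$ for well-conditioned, triangle-free models that satisfy an explicit nondegeneracy condition. The graph is unknown, its degrees may grow, and individual edges may be arbitrarily weak. Only triangles among three distinct groups of a given partition matter, so banded models are included. Such triangles are also allowed, at an explicit cost.
2. **A sharp rate under weaker conditions.** For $m\ge2$ and any structure, the rate is $\lambda(1+\lambda\nu^\star/m)\epsilon_n$, where $\lambda=\|\Omega^\star\|_2$. All of $\lambda,\nu^\star,m$ may vary with $n$, and a minimax lower bound matches. The term $\kappa I$ is not needed, nor is a bounded support for the prior of $\nu$.
3. **Few replicates.** For general sparse models and fixed $\nu^\star$, measuring an order of $\epsilon_n^{-2}$ units twice is necessary and sufficient to retain the rate $\epsilon_n$.

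Section 2 treats identifiability, Section 3 gives the general contraction theorem, and Section 4 gives examples and the lower bound. Section 5 deals with partial replication. Proofs are collected in two appendices. Throughout, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. For $M>1$, $\mathcal P_M$ is the set of symmetric matrices with eigenvalues in $[M^{-1},M]$.

## 2. Effect of omitting replicates

When $m=1$, the law of the data determines only $\Omega^{-1}+\nu I$. Thus $(\Omega,\nu)$ cannot be distinguished from $(\Omega_t,\nu+t)$, where

$$
\Omega_t=(\Omega^{-1}-tI)^{-1},\qquad t<\|\Omega\|_2^{-1},
$$

as long as $\nu+t>0$. However, $\Omega_t=\Omega+t\Omega^2+\cdots$, so a small shift tends to close paths of length two into triangles. We show that this persists, quantitatively, for large shifts.

Fix a partition of $\{1,\dots,p\}$ into groups, the basic case being singletons. For a matrix $A$, let $A_{ab}$ be the block corresponding to groups $a$ and $b$, let $A_{\rm d}$ be the block-diagonal part, and put $A_\circ=A-A_{\rm d}$. The *group graph* joins $a\ne b$ if $A_{ab}\ne0$. Define

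$$
\tau(A)=\sum_{a,b,c\ \text{distinct}}\|A_{ab}\|_F\|A_{bc}\|_F\|A_{ca}\|_F,
$$

where the sum is over ordered triples. It vanishes exactly when the group graph is triangle-free. The strength of the paths of length two is measured by

$$
\Phi_t(\Omega)=\{\Omega_\circ(I-t\Omega_{\rm d})^{-1}\Omega_\circ\}_\circ,\qquad
\omega(\Omega)=p^{-1/2}\inf_{-M\le t<\|\Omega\|_2^{-1}}\|\Phi_t(\Omega)\|_F .
$$

**Theorem 2.1.**

(i) *Let $\Omega,\Omega'\in\mathcal P_M$ with $\omega=\omega(\Omega)>0$. Let $t\in\mathbb R$, and suppose that $\Delta=\Omega^{-1}-\Omega'^{-1}-tI$ satisfies $\|\Delta\|_2\le(2M)^{-1}$. Then, for a constant $C$ depending only on $M$,*

$$
\|\Omega-\Omega'\|_F+p^{1/2}|t|\le C\left\{\frac{\|\Delta\|_F}{\omega}+\frac{\tau(\Omega)+\tau(\Omega')}{p^{1/2}\omega^2}\right\}.\tag{2.1}
$$

(ii) *Let $\Omega$ be positive definite with $\tau(\Omega)=0$, and let $0\neq t<\|\Omega\|_2^{-1}$. Then $\tau(\Omega_t)=0$ if and only if $\Phi_t(\Omega)=0$.*

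Part (ii) describes every failure of identifiability within the triangle-free model. Block-diagonal matrices are one example. Another is a four-cycle with constant diagonal and edge weights of equal size, exactly one of which is negative. Part (i) shows that, away from such cases, identification is stable with a constant free of the dimension and the degrees.

The triangle term in (2.1) cannot be dropped. If $\Omega$ consists of $p/3$ copies of a fixed three-vertex path and $\Omega'=\Omega_t$, then $\Delta=0$ and both sides have order $p^{1/2}|t|$ for small $t$.

It is usually easy to bound $\omega$ from below. For singleton groups and $i\ne k$,

$$
\Phi_t(\Omega)_{ik}=\sum_{j\ne i,k}\frac{\Omega_{ij}\Omega_{jk}}{1-t\Omega_{jj}},\qquad 0<1-t\Omega_{jj}\le1+M^2 .
$$

Let $\mathcal J$ be the set of pairs $i\neq k$ for which the numerators do not take both signs. Then

$$
\omega(\Omega)^2\ge\frac1{(1+M^2)^2\,p}\sum_{(i,k)\in\mathcal J}\{(\Omega_\circ^2)_{ik}\}^2 .\tag{2.2}
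$$

All pairs belong to $\mathcal J$ if the graph has no four-cycle, or if the partial correlations are nonnegative. On a square lattice, collinear pairs at distance two belong to $\mathcal J$ whatever the signs.

For an example with growing degree, take a $d$-regular bipartite graph without four-cycles, $d\ge2$. By [12], it has a signed adjacency matrix $J$ with $\|J\|_2\le2\sqrt{d-1}$. Then $\Omega=I+J/(4\sqrt d)$ belongs to $\mathcal P_2$, and (2.2) bounds $\omega(\Omega)$ below uniformly in $d$ and $p$.

## 3. Accounting for an unknown error variance

### 3.1. Prior and posterior distributions

*Prior for $\Omega$.* We put a prior $\Pi_\Omega$ directly on the positive definite matrices. With replicates, no eigenvalue control is required. Without them, the prior will be concentrated on

$$
\mathcal T_n=\{\Omega\in\mathcal P_M:\tau(\Omega)\le\tau_n\},
$$

the main case being $\tau_n=0$.

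*Prior for $\nu$.* Independently, $\nu$ has a prior $\Pi_\nu$ on $(0,\infty)$. Polynomial tails at zero and infinity are permitted.

Let $g_{\Omega,\nu}$ be the density of $Y_i=(Y_{i1},\dots,Y_{im})$ under (1.1). The posterior distribution is

$$
\Pi_n(d\Omega,d\nu)\propto\prod_{i=1}^ng_{\Omega,\nu}(Y_i)\,\Pi_\Omega(d\Omega)\,\Pi_\nu(d\nu).
$$

### 3.2. Posterior contraction rates

The priors, $p$, $m$ and the true values $\Omega^\star$ and $\nu^\star>0$ may all depend on $n$, while $M$ is fixed. Expectation under the truth is written $\mathsf E$. Put $\sigma_n=1+\nu^\star/m$, and let $\epsilon_n\to0$ satisfy $\log(nmp)\lesssim n\epsilon_n^2$.

**Conditions on the prior.** For positive constants $C_0,C_1$ and $K\ge(2M+C_0)^2+2C_0+2$, the following hold for all large $n$.

(a) There is a set $\mathcal S_n$ of precision matrices such that

- (i) its covering number satisfies $\log N(\epsilon_n/\sigma_n,\mathcal S_n,\|\cdot\|_F)\le C_1n\epsilon_n^2$;
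- (ii) $\Pi_\Omega(\mathcal S_n^c)\le e^{-Kn\epsilon_n^2}$;
- (iii) $\Pi_\Omega(\|\Omega-\Omega^\star\|_F\le\epsilon_n)\ge e^{-C_0n\epsilon_n^2}$.

(b) $\Pi_\nu(|\log\nu|>n)\le e^{-Kn\epsilon_n^2}$ and $\Pi_\nu\{|\nu/\nu^\star-1|\le C_0\epsilon_n(mp)^{-1/2}\}\ge e^{-C_0n\epsilon_n^2}$.

**Theorem 3.1.** *Suppose that $\lambda_{\min}(\Omega^\star)\ge M^{-1}$ and that Conditions (a) and (b) hold. There is a constant $L$, depending only on the constants above, with the following properties.*

(i) *Let $m\ge2$ and $\lambda=\|\Omega^\star\|_2$. If $(1+\lambda\nu^\star/m)\epsilon_n\to0$, then*

$$
\mathsf E\,\Pi_n\Big\{\|\Omega-\Omega^\star\|_F>L\lambda\Big(1+\frac{\lambda\nu^\star}{m}\Big)\epsilon_n\ \text{ or }\ |\nu-\nu^\star|>\frac{L\nu^\star\epsilon_n}{\sqrt{mp}}\Big\}\to0 .
$$

*The same holds for $m=1$ if $\nu^\star$ is known.*

(ii) *Let $m=1$ and $(1+\nu^\star)\epsilon_n\to0$. Suppose that $\Omega^\star\in\mathcal T_n$, that $\omega_n=\omega(\Omega^\star)>0$, and that $\mathcal S_n\subset\mathcal T_n$. Then*

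$$
\mathsf E\,\Pi_n\big\{\|\Omega-\Omega^\star\|_F+p^{1/2}|\nu-\nu^\star|>L\zeta_n\big\}\to0,\qquad
\zeta_n=\frac{(1+\nu^\star)\epsilon_n}{\omega_n}+\frac{\tau_n}{p^{1/2}\omega_n^2}.
$$

(iii) *In part (ii), the assumption $\mathcal S_n\subset\mathcal T_n$ can be removed if each posterior draw $(\Omega,\nu)$ is replaced by a measurably chosen minimizer $(\Omega',\nu')\in\mathcal T_n\times[0,\infty)$ of $\|\Omega'^{-1}+\nu'I-\Omega^{-1}-\nu I\|_F$.*

Part (i) contains Theorem 3.1 of [16] for positive $\nu^\star$, whenever the rate stated there tends to zero. To see this, take the prior $\Theta+\kappa I$ of that paper, with $\Theta$ in its sieve and $\kappa$ at most a large multiple of $n\epsilon_n^2$. A spectral-norm cover of radius of order $(np)^{-1}$ is a Frobenius cover of radius $o(\epsilon_n)$. Covering the range of $\kappa$ adds $O(\log n)$ to the entropy. The remaining requirements follow from the tail and prior mass assumptions made there. Part (i) also justifies omitting $\kappa I$, as is done in the simulations of [16].

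In part (ii), suppose that $\nu^\star$ is bounded, $\omega_n$ is bounded below and $\tau_n\lesssim p^{1/2}\epsilon_n$. Then $\zeta_n\asymp\epsilon_n$, so both rates of [16] hold with one measurement per unit. The prior does not need to know $\omega_n$.

Part (iii) extends this to any prior satisfying (a) and (b), using the idea of post-processing posterior draws; see, for example, [10]. We make no claim about the cost of computing the projection.

## 4. Examples

In the first two examples, $p,m\le n$, $\nu^\star\in[n^{-1},n]$, and $\Pi_\nu$ is the standard half-Cauchy distribution.

### 4.1. General sparsity

Draw a graph $G$ on the variables from a family $\mathcal G$, with probability proportional to $n^{-3|G|}$, where $|G|$ is the number of edges. Given $G$, draw $\Omega$ uniformly from a set $\mathcal K_G$ of matrices whose off-diagonal support is contained in $G$.

- For $m\ge2$, $\mathcal G$ contains all graphs, and $\mathcal K_G$ consists of all such positive definite matrices with $\|\Omega\|_2\le n$.
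- For $m=1$, $\mathcal G$ contains the graphs whose group graph is triangle-free, and $\mathcal K_G$ consists of all such matrices in $\mathcal P_M$.

**Theorem 4.1.** *Let $\Omega^\star\in\mathcal K_G$ for some $G\in\mathcal G$ with $|G|\le s$, let $\lambda_{\min}(\Omega^\star)\ge M^{-1}$, and suppose that $\epsilon_n=\{(p+s)\log n/n\}^{1/2}\to0$. Then Conditions (a) and (b) hold, with $\mathcal S_n\subset\mathcal T_n$ and $\tau_n=0$ when $m=1$. Hence, under the remaining assumptions of Theorem 3.1, the rate for $\Omega$ is $\lambda(1+\lambda\nu^\star/m)\epsilon_n$ if $m\ge2$, and $(1+\nu^\star)\epsilon_n/\omega(\Omega^\star)$ if $m=1$.*

### 4.2. Banded matrices and the G-Wishart prior

Suppose that $\Omega_{ij}=0$ for $|i-j|>k$, where $1\le k\le p/3$ is known and may grow. The G-Wishart prior has density proportional to $(\det\Omega)^{(\delta-2)/2}e^{-\operatorname{tr}\Omega/2}$ on the $k$-banded positive definite matrices, for a fixed $\delta>2$. The graph has many triangles when $k\geq2$. However, grouping $k$ consecutive variables at a time makes the group graph a path.

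**Theorem 4.2.** *Let $m$ and $\nu^\star$ be fixed, let $M>2$, and let $\Omega^\star\in\mathcal P_{M/2}$ be $k$-banded. Suppose that $\epsilon_n=(pk\log n/n)^{1/2}\to0$.*

- *If $m\ge2$, the posterior for $\Omega$ contracts at the rate $\epsilon_n$.*
- *If $m=1$, the prior is conditioned on $\mathcal P_M$, and $\beta=\min_i|\Omega^\star_{i,i+k}|>0$, it contracts at the rate $\epsilon_n/\beta^2$.*

### 4.3. Optimality

**Theorem 4.3.** *Fix $\eta\in(0,1)$. There is $c>0$ such that the following holds for all large $p$. Let $p\le s\le p^{2-\eta}$, $m\ge1$ and $\lambda,\nu>0$, with $(1+\lambda\nu/m)(s\log p/n)^{1/2}\le1$. There is a finite set $\mathcal F$ of precision matrices, with eigenvalues in $[\lambda/2,\lambda]$ and triangle-free graphs with at most $s$ edges, such that, even when $\nu$ is known,*

$$
\inf_{\widehat\Omega}\max_{\Omega\in\mathcal F}\mathsf P_{\Omega,\nu}\Big\{\|\widehat\Omega-\Omega\|_F\ge c\lambda\Big(1+\frac{\lambda\nu}m\Big)\Big(\frac{s\log p}n\Big)^{1/2}\Big\}\ge\frac12 .
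$$

*For $\lambda=1$, $M=2$ and singleton groups, $\omega(\Omega)\ge c$ on $\mathcal F$.*

In this range of $s$, and with $\log p\asymp\log n$, the first rate in Theorem 4.1 is therefore minimax. So is the second, on classes where $\omega$ is bounded below. We do not claim statistical optimality as $\omega\to0$.

## 5. Partial replication

Without structural restrictions some replicates are needed, but far fewer than one per unit. Suppose that all $n$ units are measured once, and that the first $r\ge1$ are measured again. Let $\Pi_n$ be the posterior based on the first measurements. Put

$$
\widehat\nu=\frac1{2rp}\sum_{i=1}^r\|Y_{i1}-Y_{i2}\|^2,\qquad
\widetilde\Omega=\{\Omega^{-1}+(\nu-\widehat\nu)I\}^{-1},
$$

where $(\Omega,\nu)$ is a posterior draw. Set $\widetilde\Omega=\Omega$ if the matrix in braces is not positive definite.

**Theorem 5.1.**

(i) *Let $\Omega^\star\in\mathcal P_M$, let Conditions (a) and (b) hold with $m=1$, and suppose that $\xi_n=(1+\nu^\star)\epsilon_n+\nu^\star r^{-1/2}\to0$. Then $\mathsf E\,\Pi_n(\|\widetilde\Omega-\Omega^\star\|_F>L_n\xi_n)\to0$ for every $L_n\to\infty$.*

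(ii) *Let $0<\nu\le r^{1/2}$ and $u=\nu/(2\sqrt{rp})$. At one of the parameter values $(I,\nu)$ and $((1+u)^{-1}I,\nu-u)$, any estimator of $\Omega$ has Frobenius error at least $\nu/(6\sqrt r)$ with probability at least $1/4$.*

Together with Theorem 4.3 for $m=2$, this shows that both terms of $\xi_n$ are needed. For general sparsity and fixed $\nu^\star$, the fraction of units that must be replicated has order $\{(p+s)\log n\}^{-1}$.

## Appendix A: Proofs of the theorems

### A.1. Proof of Theorem 2.1

(i) Write $\Sigma=\Omega^{-1}$ and $\Sigma'=\Omega'^{-1}$. The matrices $\Sigma-tI=\Sigma'+\Delta$ and $\Sigma'+tI=\Sigma-\Delta$ both dominate $(2M)^{-1}I$. In particular, $t<\|\Omega\|_2^{-1}$. Also $|t|\le\|\Sigma-\Sigma'\|_2+\|\Delta\|_2\le M$. Hence

$$
A=I-t\Omega=\Omega^{1/2}(\Sigma-tI)\Omega^{1/2},\qquad B=I+t\Omega'=\Omega'^{1/2}(\Sigma'+tI)\Omega'^{1/2}
$$

belong to $\mathcal P_{2M^2}$. They satisfy

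$$
AB-I=t\,\Omega\Delta\Omega',\qquad (A_\circ A_{\rm d}^{-1}A_\circ)_\circ=t^2\Phi_t(\Omega),\qquad \tau(A)+\tau(B)=|t|^3\bar\tau,
$$

where $\bar\tau=\tau(\Omega)+\tau(\Omega')$. For $t\ne0$, Lemma B.1 and division by $t^2$ give

$$
t^2p\,\omega^2\le C'(\|\Delta\|_F^2+|t|\bar\tau),
$$

with $C'$ depending only on $M$. One of the two terms on the right is at least half of the left side, so

$$
p^{1/2}|t|\le\frac{\sqrt{2C'}\,\|\Delta\|_F}{\omega}+\frac{2C'\bar\tau}{p^{1/2}\omega^2}.
$$

This also holds for $t=0$. Finally, $\Omega'-\Omega=\Omega(\Delta+tI)\Omega'$ gives $\|\Omega-\Omega'\|_F\le M^2(\|\Delta\|_F+p^{1/2}|t|)$. Since $\omega\le p^{-1/2}\|\Omega_\circ^2\|_F\le M^2$, (2.1) follows.

(ii) Let $A=I-t\Omega$, which is positive definite with $A^{-1}=I+t\Omega_t$. If $\tau(\Omega_t)=0$, Lemma B.1 with $B=A^{-1}$ gives $\Phi_t(\Omega)=0$.

Conversely, suppose that $\Phi_t(\Omega)=0$. Then $S=A_{\rm d}-A_\circ A_{\rm d}^{-1}A_\circ$ is block diagonal. The neighbors of a group $a$ are mutually nonadjacent. So $S_{aa}$ is a Schur complement in the principal submatrix of $A$ indexed by $a$ and its neighbors, and is positive definite. Since $A(I-A_{\rm d}^{-1}A_\circ)=S$,

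$$
A^{-1}=(I-A_{\rm d}^{-1}A_\circ)S^{-1}.
$$

This has the same group graph as $A$, so $\tau(\Omega_t)=0$. ∎

### A.2. Proof of Theorem 3.1

Steps 1–3 follow the testing scheme of Ghosal, Ghosh and van der Vaart [7], with a separate test for nearly singular matrices. They apply to every $m\ge1$ and use no structural assumption.

Write $\Sigma=\Omega^{-1}$ and $\Gamma=\Sigma+(\nu/m)I$. The observation $Y_i$ is linearly equivalent to its mean $\bar Y_i$ together with $m-1$ orthonormal contrasts. Their joint covariance is $\bar\Gamma=\operatorname{diag}(\Gamma,\nu I_{p(m-1)})$. Stars denote true values. In the notation of Lemma B.2, put $\rho=\rho(\bar\Gamma^\star,\bar\Gamma)$, so that

$$
\rho^2=\|\Gamma^{\star-1/2}(\Gamma-\Gamma^\star)\Gamma^{\star-1/2}\|_F^2+p(m-1)(\nu/\nu^\star-1)^2.\tag{A.1}
$$

We use the fact that $\|(I+W)^{-1}-I\|_F\le2\|W\|_F$ when $\|W\|_F\le1/2$.

**Step 1: Prior concentration.** Let $\mathcal B$ be the product of the two neighborhoods in (a)(iii) and (b). On $\mathcal B$, the matrix $W=\Sigma^{\star1/2}(\Omega-\Omega^\star)\Sigma^{\star1/2}$ has $\|W\|_F\le M\epsilon_n$. Thus, for large $n$,

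$$
\|\Sigma^{\star-1/2}(\Sigma-\Sigma^\star)\Sigma^{\star-1/2}\|_F=\|(I+W)^{-1}-I\|_F\le2M\epsilon_n .
$$

Since $\Gamma^\star$ dominates both $\Sigma^\star$ and $(\nu^\star/m)I$,

$$
\rho\le2M\epsilon_n+\sqrt{mp}\,|\nu/\nu^\star-1|\le(2M+C_0)\epsilon_n\quad\text{on }\mathcal B.
$$

Let $R_n=\prod_i(g_{\Omega,\nu}/g^\star)(Y_i)$ and $D_n=\int R_n\,d\Pi$, where $\Pi=\Pi_\Omega\times\Pi_\nu$. By Jensen's inequality and Lemma B.2(ii),

$$
\mathsf E D_n^{-1}\le\Pi(\mathcal B)^{-1}\sup_{\mathcal B}\mathsf ER_n^{-1}\le\exp[\{2C_0+(2M+C_0)^2\}n\epsilon_n^2].
$$

Put $C_2=2C_0+(2M+C_0)^2+1$. Markov's inequality shows that $D_n\ge e^{-C_2n\epsilon_n^2}$ with probability tending to one.

**Step 2: Sieve and tests.** Put $\gamma=M\sigma_n$, so that $\|\Gamma^\star\|_2\le\gamma$. Cover $\mathcal S_n$ by at most $e^{C_1n\epsilon_n^2}$ Frobenius balls of radius $\epsilon_n/\sigma_n$, with symmetric centers $\Omega^{(a)}$.

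Suppose first that $\lambda_{\min}(\Omega^{(a)})<(8\gamma)^{-1}$, with corresponding unit eigenvector $v$. Once $8M\epsilon_n\le1$, every positive definite $\Omega$ in the ball has $v^{\rm T}\Omega v\le(4\gamma)^{-1}$. Then, for every $\nu$,

$$
v^{\rm T}\Gamma v\ge v^{\rm T}\Omega^{-1}v\ge(v^{\rm T}\Omega v)^{-1}\ge4\gamma .
$$

Reject when $n^{-1}\sum_i(v^{\rm T}\bar Y_i)^2>2\gamma$. The two error probabilities are at most $\mathsf P(\chi_n^2>2n)$ and $\mathsf P(\chi_n^2\le n/2)$, and each is at most $e^{-n/16}$.

For the other balls, divide $[e^{-n},e^n]$ by a geometric grid $\{\nu_b\}$ of ratio $1+\epsilon_n(mp)^{-1/2}$. The logarithm of the grid size is $O(\log(nmp))$. Call the product of a ball and a grid interval a *cell*. The total number of balls and cells is at most $e^{C_3n\epsilon_n^2}$, for a constant $C_3$.

The Hellinger distance $h$ does not increase under the map $(X,Z)\mapsto Y$. So, by Lemma B.2(i), within a cell

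$$
\begin{aligned}
h(g_{\Omega,\nu},g_{\Omega^{(a)},\nu_b})&\le h\{\mathsf N(0,\Omega^{-1}),\mathsf N(0,(\Omega^{(a)})^{-1})\}+h\{\mathsf N(0,\nu I_{mp}),\mathsf N(0,\nu_bI_{mp})\}\\
&\lesssim\frac{\|\Omega-\Omega^{(a)}\|_F}{\lambda_{\min}(\Omega^{(a)})}+\sqrt{mp}\,|\nu/\nu_b-1|\le(8M+1)\epsilon_n .
\end{aligned}
$$

Thus each cell lies in a Hellinger ball of radius $C_4\epsilon_n$, for a constant $C_4$. Such a ball is a convex set of densities.

We use the Le Cam–Birgé testing theorem [8, Appendix D]: if a convex set of densities has Hellinger distance at least $x$ from $g^\star$, then some test based on $n$ observations has both error probabilities at most $e^{-nx^2/2}$, uniformly over the set.

Let $\mathcal A=\{h(g_{\Omega,\nu},g^\star)>L_1\epsilon_n\}$, with $L_1\ge4C_4$. The theorem applies with $x=L_1\epsilon_n/2$ to each cell that meets $\mathcal A$. Let $\phi_n$ be the maximum of all the tests constructed. For a large constant $L_1$, we have $\mathsf E\phi_n\to0$. For large $n$, the type II error is at most $e^{-(C_2+1)n\epsilon_n^2}$ on $\mathcal A\cap(\mathcal S_n\times[e^{-n},e^n])$.

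**Step 3: Contraction of the observed covariance.** By Fubini's theorem and the two tail conditions,

$$
\mathsf E\,\Pi_n(\mathcal A)\le\mathsf E\phi_n+\mathsf P(D_n<e^{-C_2n\epsilon_n^2})+e^{C_2n\epsilon_n^2}\{e^{-(C_2+1)n\epsilon_n^2}+2e^{-Kn\epsilon_n^2}\}.
$$

This tends to zero because $K\ge C_2+1$. Since $\epsilon_n\to0$, Lemma B.2(i) gives a constant $L_2$ such that

$$
\mathsf E\,\Pi_n(\rho>L_2\epsilon_n)\to0.\tag{A.2}
$$

The same calculation gives $\mathsf E\,\Pi_n(\Omega\notin\mathcal S_n)\to0$.

**Step 4: Recovering $\Omega$ with replicates.** Let $m\ge2$ and $\rho\le L_2\epsilon_n$. By (A.1),

$$
|\nu/\nu^\star-1|\le\rho\{p(m-1)\}^{-1/2},
$$

which proves the claim about $\nu$. Since $\Sigma-\Sigma^\star=\Gamma-\Gamma^\star-(\nu-\nu^\star)I/m$ and $\Gamma^\star\succeq(\nu^\star/m)I$,

$$
\|\Gamma^{\star-1/2}(\Sigma-\Sigma^\star)\Gamma^{\star-1/2}\|_F\le\rho+p^{1/2}|\nu/\nu^\star-1|\le2\rho .
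$$

This also holds when $m=1$ and $\nu=\nu^\star$.

Now $\|\Omega^{\star1/2}\Gamma^{\star1/2}\|_2^2=1+\lambda\nu^\star/m$. Therefore $W=\Omega^{\star1/2}(\Sigma-\Sigma^\star)\Omega^{\star1/2}$ satisfies $\|W\|_F\le2(1+\lambda\nu^\star/m)\rho\to0$. It follows that

$$
\|\Omega-\Omega^\star\|_F=\|\Omega^{\star1/2}\{(I+W)^{-1}-I\}\Omega^{\star1/2}\|_F\le4\lambda(1+\lambda\nu^\star/m)\rho,
$$

which proves (i).

**Step 5: Recovering $\Omega$ without replicates.** Let $m=1$ and $\rho\le L_2\epsilon_n$. Then

$$
\|\Gamma-\Gamma^\star\|_F\le ML_2(1+\nu^\star)\epsilon_n\to0.\tag{A.3}
$$

For $\Omega\in\mathcal S_n$, apply Theorem 2.1(i) to the pair $(\Omega^\star,\Omega)$, with $t=\nu-\nu^\star$ and $\Delta=\Gamma^\star-\Gamma$. This proves (ii).

For (iii), a minimizer exists because $\mathcal T_n$ is compact and the criterion diverges as $\nu'\to\infty$. The truth is a candidate in the minimization, so

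$$
\|\Omega'^{-1}+\nu'I-\Gamma^\star\|_F\le2\|\Gamma-\Gamma^\star\|_F .
$$

Now apply Theorem 2.1(i) to $(\Omega^\star,\Omega')$ with $t=\nu'-\nu^\star$. ∎

### A.3. Proof of Theorem 4.1

Take $n$ large. The half-Cauchy prior gives $\{|\log\nu|>n\}$ mass at most $2e^{-n}$. Its density is at least a constant times $n^{-2}$ on $[0,2n]$, and $\nu^\star\epsilon_n(mp)^{-1/2}\ge n^{-5/2}$. Hence (b) holds with $C_0=6$ and any fixed $K$.

There are at most $n^{2j}$ graphs with $j$ edges. So the normalizing constant of the graph prior lies in $[1,2]$, and $\Pi(|G|>j)\le n^{-j}$.

Let $G$ be the graph in the statement. The set $\mathcal K_G$ is convex, has dimension at most $p+s$, and has Frobenius diameter at most $n\sqrt p$. Shrinking it toward $\Omega^\star$ by the factor $\epsilon_n/(n\sqrt p)\ge n^{-2}$ shows that

$$
\Pi_\Omega(\|\Omega-\Omega^\star\|_F\le\epsilon_n)\ge\tfrac12n^{-3s}n^{-2(p+s)}\ge e^{-6n\epsilon_n^2}.
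$$

This is (a)(iii).

Given $K$, put $j=\lceil K(p+s)\rceil$, and let $\mathcal S_n$ be the union of the $\mathcal K_G$ with $G\in\mathcal G$ and $|G|\le j$. Then (a)(ii) holds. A volume argument bounds the covering number by $n^{2j}(3n\sqrt p\,\sigma_n/\epsilon_n)^{p+j}$. Its logarithm is $O((p+s)\log n)$, which gives (a)(i). ∎

### A.4. Proof of Theorem 4.2

Condition (b) is verified as in A.3. Let $q\le p(k+1)$ be the number of free entries, and let $d_i\le2k$ be the degrees in the band graph. Hadamard's inequality and $|\Omega_{ij}|\le(\Omega_{ii}\Omega_{jj})^{1/2}$ bound the G-Wishart normalizing constant by

$$
2^{q-p}\prod_{i=1}^p\int_0^\infty x^{(\delta-2+d_i)/2}e^{-x/2}\,dx\le e^{Cpk\log(k+1)}.
$$

On $\mathcal P_M$, the unnormalized density is at least $e^{-Cp}$. For large $n$, the $q$-dimensional cube of half-width $\epsilon_n/p$ centered at $\Omega^\star$ lies in $\mathcal P_M$ and in the Frobenius ball of radius $\epsilon_n$. Its prior mass is therefore at least $e^{-C'pk\log n}$. This gives (a)(iii), with or without conditioning on $\mathcal P_M$.

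For the unconditioned prior, the substitution $\Omega\mapsto2\Omega$ gives

$$
\int e^{\operatorname{tr}\Omega/4}\,d\Pi_\Omega=2^{q+p(\delta-2)/2}.
$$

Since $q=o(n)$, Markov's inequality gives (a)(ii) for the sieve of banded precision matrices with trace at most $n$. For the conditioned prior, take the banded matrices in $\mathcal P_M$. Both sieves have entropy $O(q\log n)$, so (a)(i) holds.

It remains to bound $\omega(\Omega^\star)$. Use consecutive groups of size $k$, the last possibly smaller. Every $k$-banded matrix then has $\tau=0$. For three consecutive groups of full size,

$$
\Phi_t(\Omega^\star)_{a-1,a+1}=\Omega^\star_{a-1,a}(I-t\Omega^\star_{aa})^{-1}\Omega^\star_{a,a+1}.
$$

The outer factors are triangular, with diagonal entries at least $\beta$ in absolute value. The middle factor has eigenvalues at least $(1+M^2)^{-1}$. Since $\|X\|_F^2\ge k|\det X|^{2/k}$ for a $k\times k$ matrix, this block has squared Frobenius norm at least $k\beta^4(1+M^2)^{-2}$.

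There are $\lfloor p/k\rfloor-2\ge p/(4k)$ such blocks. Hence $\omega(\Omega^\star)\ge\beta^2/\{2(1+M^2)\}$, and Theorem 3.1 applies. ∎

### A.5. Proof of Theorem 4.3

Give each matrix the diagonal $3\lambda/4$. On the first $\lfloor p/2\rfloor$ variables, place a path with edge weights $\lambda/8$. Among the other variables, take two disjoint sets of size $q=\lfloor p/4\rfloor$. Between them, place $s'=\lfloor s/2\rfloor$ edges of weight

$$
w=c_0\lambda(1+\lambda\nu/m)(\log p/n)^{1/2},\qquad 0<c_0\le1/4 .
$$

The graph is bipartite and has at most $s$ edges. The two off-diagonal parts act on disjoint coordinates and have spectral norm at most $\lambda/4$, so the eigenvalues lie in $[\lambda/2,\lambda]$. The assertion about $\omega$ follows from (2.2) applied to the path.

We use the following packing bound [13, Lemma 4.10]. If $4s'\le q^2$, there is a family of $s'$-subsets of a $q^2$-element set with pairwise symmetric differences at least $s'/2$ and log-cardinality at least $0.2\,s'\log(q^2/s')$. Let $\mathcal F$ be the corresponding set of matrices. For large $p$, $\log|\mathcal F|\ge0.1\eta s'\log p$, and distinct members satisfy

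$$
s'w^2\le\|\Omega_1-\Omega_2\|_F^2\le4s'w^2 .
$$

The contrasts have the same law throughout $\mathcal F$. The covariances of the means dominate $(\lambda^{-1}+\nu/m)I$, and differ by at most $4\lambda^{-2}\|\Omega_1-\Omega_2\|_F$ in Frobenius norm. By Lemma B.2(iii), the Kullback–Leibler divergence between two sample laws is at most

$$
\frac{8n\|\Omega_1-\Omega_2\|_F^2}{\lambda^2(1+\lambda\nu/m)^2}\le32c_0^2s'\log p .
$$

By Fano's inequality [17, Chapter 2], every estimator has error at least $w\sqrt{s'}/2$ at some member of $\mathcal F$, with probability at least

$$
1-\frac{32c_0^2s'\log p+\log2}{\log|\mathcal F|}.
$$

This exceeds $1/2$ for small $c_0=c_0(\eta)$ and large $p$. ∎

### A.6. Proof of Theorem 5.1

(i) We may assume that $L_n\xi_n\to0$. Since $rp\,\widehat\nu/\nu^\star\sim\chi^2_{rp}$, we have $\mathsf E\{p(\widehat\nu-\nu^\star)^2\}=2\nu^{\star2}/r$. Also,

$$
\|\Omega^{-1}+(\nu-\widehat\nu)I-\Sigma^\star\|_F\le\|\Gamma-\Gamma^\star\|_F+p^{1/2}|\widehat\nu-\nu^\star|.
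$$

By (A.2), (A.3) and Chebyshev's inequality, the right side is at most $L_n\xi_n/(2M^2)$ with expected posterior probability tending to one. On that event, for large $n$, the matrix $\Omega^{-1}+(\nu-\widehat\nu)I$ dominates $(2M)^{-1}I$. Taking inverses then multiplies the error by at most $2M^2$.

(ii) Units measured once have the same law at both parameter values. For a unit measured twice, the $p$ means and $p$ contrasts are independent. Their variances change by factors $x$ with $|x-1|\le u/\nu\le1/2$. Each contributes $(x-1-\log x)/2\le(x-1)^2$ to the Kullback–Leibler divergence, so the total is at most $2rp(u/\nu)^2=1/2$.

By Pinsker's inequality, the total variation distance is at most $1/2$. The two precision matrices are at Frobenius distance $\sqrt p\,u/(1+u)\ge\nu/(3\sqrt r)$. The two-point testing bound completes the proof. ∎

## Appendix B: Auxiliary lemmas

The first lemma was suggested by van Zwet's theorem that increasing convex transformations increase skewness [18]. For a triangle-free matrix with unit diagonal, the spectral measure at each coordinate has zero third central moment, and inversion should disturb this. The proof below is algebraic and does not use that theorem.

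**Lemma B.1.** *If $A,B\in\mathcal P_\Lambda$, then*

$$
\|(A_\circ A_{\rm d}^{-1}A_\circ)_\circ\|_F^2\le4\Lambda^7\{\|AB-I\|_F^2+\tau(A)+\tau(B)\}.
$$

*Proof.* Write $A=P+U$ and $B=Q+V$, where $P=A_{\rm d}$ and $Q=B_{\rm d}$ belong to $\mathcal P_\Lambda$. Put

$$
F=AB-I,\qquad H=P^{-1}U+VQ^{-1}.
$$

Direct multiplication gives

$$
\begin{aligned}
PHQ&=AB-PQ-UV,\\
AHQ&=AB-PQ+UP^{-1}UQ,\\
PHB&=AB-PQ+PVQ^{-1}V.
\end{aligned}\tag{B.1}
$$

Take inner products with $H$, using $\langle X,H\rangle=\operatorname{tr}(XH^{\rm T})$ and $H^{\rm T}=UP^{-1}+Q^{-1}V$. Since $H_{\rm d}=0$ and $I-PQ$ is block diagonal, $\langle AB-PQ,H\rangle=\langle F,H\rangle$. Set

$$
\begin{aligned}
x&=\operatorname{tr}(UP^{-1}UV),&T_A&=\operatorname{tr}(UP^{-1}UQUP^{-1}),\\
y&=\operatorname{tr}(VQ^{-1}VU),&T_B&=\operatorname{tr}(PVQ^{-1}VQ^{-1}V).
\end{aligned}
$$

By cyclicity of the trace,

$$
\langle UV,H\rangle=x+y,\qquad\langle UP^{-1}UQ,H\rangle=T_A+x,\qquad\langle PVQ^{-1}V,H\rangle=y+T_B .
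$$

The mixed terms $x$ and $y$ cancel when the three equations are added, leaving

$$
\|P^{1/2}HQ^{1/2}\|_F^2+\|A^{1/2}HQ^{1/2}\|_F^2+\|P^{1/2}HB^{1/2}\|_F^2=3\langle F,H\rangle+T_A+T_B.\tag{B.2}
$$

The diagonal blocks of $U$ vanish, so

$$
T_A=\sum_{a,b,c\ \text{distinct}}\operatorname{tr}(U_{ab}P_{bb}^{-1}U_{bc}Q_{cc}U_{ca}P_{aa}^{-1}).
$$

Thus $|T_A|\le\Lambda^3\tau(A)$, and likewise $|T_B|\le\Lambda^3\tau(B)$.

The left side of (B.2) is at least $3\Lambda^{-2}\|H\|_F^2$. Using $2\Lambda^2\langle F,H\rangle\le\|H\|_F^2+\Lambda^4\|F\|_F^2$, we obtain

$$
\|H\|_F^2\le\Lambda^4\|F\|_F^2+\Lambda^5\{\tau(A)+\tau(B)\}.
$$

Finally, the second line of (B.1) gives $(UP^{-1}U)_\circ=(AH-FQ^{-1})_\circ$. Its squared norm is at most $2\Lambda^2(\|H\|_F^2+\|F\|_F^2)$, and the claim follows. ∎

The second lemma records standard Gaussian calculations. See [5] for the total variation version of part (i).

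**Lemma B.2.** *Let $f_1,f_2$ be centered Gaussian densities with positive definite covariances $\Gamma_1,\Gamma_2$. Put $h^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$ and $\rho=\rho(\Gamma_1,\Gamma_2)=\|\Gamma_1^{-1/2}\Gamma_2\Gamma_1^{-1/2}-I\|_F$.*

(i) *$h\asymp\min(1,\rho)$, with universal constants.*

(ii) *If $\rho\le1/4$, then $\int f_1^2/f_2\le e^{\rho^2}$.*

(iii) *If $\Gamma_1,\Gamma_2\succeq\mu I$ with $\mu>0$, then $\int f_1\log(f_1/f_2)\le\|\Gamma_1-\Gamma_2\|_F^2/(2\mu^2)$.*

*Proof.* Let $\alpha_j$ be the eigenvalues of $\Gamma_1^{-1}\Gamma_2$, so that $\rho^2=\sum_j(\alpha_j-1)^2$. Then

$$
-\log(1-h^2/2)=\frac12\sum_j\log\frac{1+\alpha_j}{2\sqrt{\alpha_j}} .
$$

Each summand is comparable to $(\alpha_j-1)^2$ when $|\alpha_j-1|\le1/2$, and is bounded below by a positive constant otherwise. This proves (i).

For (ii), each $\alpha_j\ge3/4$, and

$$
\int\frac{f_1^2}{f_2}=\prod_j\Big\{1+\frac{(\alpha_j-1)^2}{2\alpha_j-1}\Big\}^{1/2}\le e^{\rho^2}.
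$$

For (iii), the divergence is at most its symmetrization, which equals

$$
\tfrac12\operatorname{tr}\{(\Gamma_1-\Gamma_2)\Gamma_2^{-1}(\Gamma_1-\Gamma_2)\Gamma_1^{-1}\}\le\|\Gamma_1-\Gamma_2\|_F^2/(2\mu^2).\qquad∎
$$
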